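# Arbitrary Lévy Jumps Hide Only One Number: Central Limit Theorems and Minimax Rates for the Volatility Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jumps of infinite variation are known to slow down the estimation of volatility. We prove that, for a Lévy-driven jump diffusion, the loss is confined to a single scalar. Let σ² be the volatility function and γ the unknown jump coefficient. We construct a local polynomial estimator which, centered at $\sigma^2+c_n\gamma^2$ with $c_n$ independent of the state, has the same rate, bias and stable limit law as in the absence of jumps. This holds for every Lévy measure, and the rate is uniform. Under a mild scaling condition, one value of σ² determines the whole function at the jump-free rate. We also find the exact minimax cost of the remaining scalar, and show that the loss becomes infinite-dimensional for general state-dependent jump kernels.

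## 1. Introduction

Pricing, hedging and risk measurement depend on how volatility changes with the level of a price or an interest rate. For a diffusion $dX_t=b(X_t)dt+\sigma(X_t)dW_t$ observed at high frequency, σ² is estimated by regressing squared increments on the state. Kernel estimators were studied by Florens-Zmirou [6], Jacod [12] and Bandi and Phillips [2], and local polynomial estimators by Fan and Zhang [5]. Hoffmann [9] found the minimax rate $n^{-s/(2s+1)}$ for smoothness $s$.

Financial data also contain jumps, which leads to the model
$$dX_t=b_t\,dt+\sigma(X_t)\,dW_t+\gamma(X_{t-})\,dL_t+dJ_t,\qquad t\in[0,1].\tag{1}$$
Here $L$ is a pure jump Lévy process and $J$ has finite variation. Bandi and Nguyen [1] estimated the total infinitesimal variance, which requires a long time span. Schmisser [19] gave risk bounds for that quantity and for σ² in the ergodic case. On a fixed time span, Mancini and Renò [17] removed the jumps by a threshold, and Song and Wang [20] treated the local polynomial version of this estimator. These last two central limit theorems take γ constant and require the Blumenthal–Getoor index α of $L$ to be below one.

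Some restriction is unavoidable. Jacod and Reiß [13] showed that for α > 1 even a constant volatility cannot be estimated faster than $(n\log n)^{-(2-\alpha)/2}$. The standard way past this bound is to assume that the small jumps are close to stable, as in Jacod and Todorov [14] and Liu, Liu and Liu [15]. For minimax rates of other volatility functionals without that assumption, see Liu [16].

We ask how much of the *function* σ² is affected by this obstruction when nothing is assumed about the small jumps. The answer is one number. We estimate $\sigma^2+c_n\gamma^2$ as accurately as if the Brownian increments were observed, without knowing γ or the law of $L$. In the additive model of [17, 20], every difference $\sigma^2(x)-\sigma^2(y)$ therefore has the jump-free central limit theorem, even when α = 2.

A common threshold for all states does not achieve this. For stable jumps it leaves a bias proportional to $\gamma^\alpha$, and in general the shape of the bias depends on the whole Lévy measure. We instead let the threshold depend on the state so that *the same jump intensity is discarded everywhere*. The threshold that does this may be impossible to estimate. A monotonicity identity shows that this does no harm: thresholds which discard nearly the same intensity leave nearly the same bias.

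Several ingredients are borrowed. Empirical characteristic functions were used for volatility in [21, 14], and weighted integrals of their logarithms in [3]. Discarding a prescribed fraction of increments is the idea behind the global filters of [10]. Cancellation of the jump bias between nearby times is exploited in [4]. The lower bound for the scalar follows [13]. To our knowledge, the matching across states and the resulting reduction to one scalar are new.

Section 2 recalls the tools we need. Section 3 presents the model, the estimator and the results. Section 4 contains the proofs.

## 2. Stable convergence and two inequalities

Put $\delta=1/n$, $t_i=i\delta$, $\Delta_iX=X_{t_{i+1}}-X_{t_i}$ and $E_i=E[\,\cdot\mid\mathcal F_{t_i}]$. Sums over $i$ run from $0$ to $n-1$.

**1) Stable convergence.** A sequence $Z_n$ converges stably to $Z$, defined on an extension of the probability space, if $E[Yf(Z_n)]\to\tilde E[Yf(Z)]$ for all bounded random variables $Y$ and bounded continuous $f$. The convergence then holds jointly with any sequence that converges in probability.

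**Lemma 2.1** (Jacod [11], Theorem 3.2). *Let $\zeta_{n,i}$ be $\mathcal F_{t_{i+1}}$-measurable random vectors with $E_i\zeta_{n,i}=0$. Suppose that, in probability, $\sum_iE_i|\zeta_{n,i}|^4\to0$ and $\sum_{i<nt}E_i\zeta_{n,i}\zeta_{n,i}^\top\to C_t$ for each $t$, where $C$ is continuous and adapted. Suppose also that $E_i[\zeta_{n,i}\Delta_iN]=0$ when $N$ is $W$ or a bounded martingale orthogonal to $W$. Then $\sum_i\zeta_{n,i}$ converges stably to a vector which, given $\mathcal F$, is $\mathcal N(0,C_1)$.*

**2) Inequalities.** The first follows by integrating Freedman's tail bound [7]. The second is Fano's inequality [22].

**Lemma 2.2.** *Let $S_1,\dots,S_N$ be terminal values of martingales started at zero, with increments bounded by $B$ and predictable quadratic variations bounded by $A^2$. Then $E\max_j|S_j|\le C(A\sqrt{\log 2N}+B\log2N)$.*

**Lemma 2.3.** *For probability measures $P_0,\dots,P_N$ with $N\ge2$ and disjoint events $A_1,\dots,A_N$,*
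$$\frac1N\sum_{j=1}^NP_j(A_j)\le\frac{\max_j\mathrm{KL}(P_j\|P_0)+\log2}{\log N}.$$

## 3. Setting and main results

We observe $X_{t_0},\dots,X_{t_n}$ from (1), with $X_0$ fixed. The filtration satisfies the usual conditions. Relative to it, $W$ is a Brownian motion and $L$ is a compensated pure jump Lévy process with Lévy measure ν on $[-1,1]$. The process $J$ is adapted and equals the sum of its jumps.

The norm $\|f\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constant of the last one, with exponent $s+1-\lceil s\rceil$. Fix $s\ge1$ and $M\ge2$.

**Assumption 1.**

(i) The drift is predictable with $|b_t|\le M$. The compensator of $\sum_{r\le t}(|\Delta J_r|\wedge1)$ has a density in time bounded by $M$.

(ii) The functions σ and γ are at least $1/M$ and have $C^s$ norm at most $M$.

(iii) $\int z^2\nu(dz)\le M$.

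Let Θ be the class of these models. For $0<\alpha\le2$, let $\Theta_\alpha$ be the subclass in which $\int(1\wedge z^2/t^2)\nu(dz)\le Mt^{-\alpha}$ for $0<t\le1$. Then $\Theta_2=\Theta$.

**Remark 3.1.** Every Lévy measure satisfies (iii) for some $M$. Large jumps, and finite variation jumps with state-dependent intensity, belong to $J$, which may depend on $W$ and $L$. A nonlinear jump coefficient $c(x,z)=\gamma(x)z+O(z^2)$ is also covered, because the remainder can be absorbed into $b$ and $J$.

**Assumption 2.** The kernel $K$ is a Lipschitz probability density on $\mathbb R$ supported in $[-1,1]$. The polynomial degree $p$ satisfies $p+1\ge s$.

**Assumption 3.** The bandwidth $h=h_n$ satisfies $nh^3\to\infty$ and $h\le n^{-\epsilon_0}$ for some $\epsilon_0>0$.

The next condition is used only to estimate the direction γ².

**Assumption 4.** Put $m(t)=\int_{|z|\le t}z^2\nu(dz)$. There are $\vartheta,t_*\in(0,1)$ such that $m(\vartheta t)\le m(t)/2$ for $t\le t_*$.

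**Remark 3.2.** This holds if $m$ is regularly varying at zero with positive index, or if merely $m(t)\asymp t^{2-\alpha}$ for some α < 2. It requires no density, symmetry or asymptotic expansion.

The estimator is built in three steps.

**First step: the local exponent.** Put $Z_i=\Delta_iX/\sqrt\delta$, and round the states to $\bar X_i=\sqrt\delta\lfloor X_{t_i}/\sqrt\delta\rfloor$. With $\mathbf u(t)=(1,t,\dots,t^p)^\top$, the local polynomial weights are
$$w_i(x)=\frac1{nh}e_1^\top S_n(x)^{-1}(\mathbf uK)\Big(\frac{\bar X_i-x}h\Big),\qquad S_n(x)=\frac1{nh}\sum_i(\mathbf u\mathbf u^\top K)\Big(\frac{\bar X_i-x}h\Big).$$
They are set to zero if $S_n(x)$ is singular. Let $\hat\varphi_y(v)$ be the average of $e^{\mathrm ivZ_i}$ over the indices with $\bar X_i=y$, and put
$$\hat\Psi(x,v)=-\sum_iw_i(x)\log\big(|\hat\varphi_{\bar X_i}(v)|\vee\delta\big).$$
This estimates
$$\Psi(x,v)=\tfrac12\sigma^2(x)v^2+\delta\int\big(1-\cos(v\gamma(x)z/\sqrt\delta)\big)\nu(dz).\tag2$$

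**Second step: a smooth threshold.** Let $d=p+3$ and $\rho(t)=c\,((t-\sin t)/t^3)^d$, normalized by $\int_0^\infty t\rho(t)dt=1$. Define
$$\chi(t)=\int_{|t|}^\infty r\rho(r)\,dr,\qquad q(t)=\int_0^{|t|}r^3\rho(r)\,dr.$$
Then $\rho(t)\asymp(1+t^2)^{-d}$, $\chi(t)\asymp(1+t^2)^{1-d}$ and $q(t)\asymp t^4\wedge1$.

The functions $t^2\chi(t)$ and $q(t)-q(\infty)$ are even, integrable, and entire of exponential type at most $d$. By the Paley–Wiener theorem there are continuous functions $\kappa_1,\kappa_2$ with
$$t^2\chi(t)=\int_0^d(1-\cos rt)\kappa_1(r)dr,\qquad q(t)=\int_0^d(1-\cos rt)\kappa_2(r)dr.$$
Letting $t\to0$ gives $\int r^2\kappa_1=2$ and $\int r^2\kappa_2=0$. Put
$$\hat V(x,v)=v^{-2}\int_0^d\hat\Psi(x,rv)\kappa_1(r)dr,\qquad\hat H(x,v)=\int_0^d\hat\Psi(x,rv)\kappa_2(r)dr.$$
The same operations applied to Ψ give
$$V(x,v)=\sigma^2(x)+\gamma^2(x)k_n(v\gamma(x)),\qquad H(x,v)=j_n(v\gamma(x)),\tag3$$
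where
$$k_n(y)=\int z^2\chi(yz/\sqrt\delta)\,\nu(dz),\qquad j_n(y)=\delta\int q(yz/\sqrt\delta)\,\nu(dz).$$
Thus $V$ keeps the jumps smaller than about $\sqrt\delta/v$, and $H$ measures the intensity of those discarded.

**Third step: matching.** Fix a reference state $x_0$ and put
$$\hat u=\big(1\wedge(\hat H(x_0,1)\vee\log^{-8}n)\big)^{1/8}.$$
Let $\hat v(x)$ be the smallest minimizer of $|\hat H(x,v)-\hat H(x_0,\hat u)|$ over $v\in[\hat u/M^2,M^2\hat u]$. Our estimators are
$$\hat\sigma_n^2(x)=\hat V(x,\hat v(x)),\qquad\hat g_n(x)=(\hat u/\hat v(x))^2.$$
The scalar which the jumps leave behind is
$$c_n=k_n(\hat u\gamma(x_0)),\qquad0\le c_n\le C\int(z^2\wedge\delta\log^2n)\,\nu(dz).\tag4$$
It does not depend on $x$, and it tends to zero for each ν.

We compare $\hat\sigma_n^2$ with the infeasible estimator that sees the Brownian increments:
$$\tilde\sigma_n^2(x)=\sum_iw_i(x)\sigma^2(\bar X_i)\xi_i^2,\qquad\xi_i=\Delta_iW/\sqrt\delta.$$

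Let $I$ be a compact interval. Let $D\ni x_0$ be either $I$ or a finite subset of $I$, and write $\|\cdot\|_D$ for the supremum over $D$. Put $\Lambda_n=\log n$ in the first case and $\Lambda_n=1$ in the second, and define
$$\varepsilon_n=h^s+\sqrt{\frac{\Lambda_n}{nh}},\qquad\omega_n=\Big(\int(z^2\wedge\delta)\nu(dz)\Big)^{1/4}+\log^{-2}n.$$
Here $\varepsilon_n$ is the jump-free error. The factor $\omega_n$ is bounded on Θ and tends to zero for every fixed ν.

Estimation is possible only where the path has been. For λ > 0, let $G_n=G_n(D,\lambda)$ be the observable event that, for all $x\in D$, the smallest eigenvalue of $S_n(x)$ is at least λ and $\#\{i:|\bar X_i-x|\le h\}\le nh/\lambda$. We write "$Y_n=O_P(y_n)$ on $G_n$, uniformly" if $\lim_{C\to\infty}\limsup_n\sup P(G_n,\,|Y_n|>Cy_n)=0$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) On $G_n$, uniformly over Θ,*
$$\|\hat\sigma_n^2-c_n\gamma^2-\tilde\sigma_n^2\|_D=O_P(\omega_n\varepsilon_n),\qquad\|\tilde\sigma_n^2-\sigma^2\|_D=O_P(\varepsilon_n).$$

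*(b) Put $c_n^*=c_n\gamma^2(x_0)$. On $G_n$, uniformly over the models that satisfy Assumption 4 with given constants,*
$$\|\hat\sigma_n^2-c_n^*\hat g_n-\tilde\sigma_n^2\|_D=O_P(\omega_n\varepsilon_n).$$

By (b), the line $\{\hat\sigma_n^2-c\hat g_n:c\in\mathbb R\}$, which is computed from the data, contains the infeasible estimator up to a negligible error. One further number therefore suffices.

**Corollary 1.** *Suppose Assumptions 1–4 hold. Let $T_n$ be any estimate of $\sigma^2(x_0)$, and put*
$$\check\sigma_n^2=\hat\sigma_n^2-(\hat\sigma_n^2(x_0)-T_n)\,\hat g_n/\hat g_n(x_0).$$
*Then, on $G_n$, $\|\check\sigma_n^2-\sigma^2\|_D\le M^8|T_n-\sigma^2(x_0)|+O_P(\varepsilon_n)$.*

**Central limit theorems.** Let $\ell_t(x)$ be the semimartingale local time of $X$ at $x$, divided by $\sigma^2(x)$. Put $S=\int\mathbf u\mathbf u^\top K$, and let $K_*=e_1^\top S^{-1}\mathbf uK$ be the equivalent kernel.

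**Theorem 2.** *Fix a model, with any Lévy measure, for which Assumptions 1–3 hold with $s=p+1\ge2$. Suppose that $(\sigma^2)^{(p+1)}$ is continuous and $nh^{2p+3}=O(1)$. Let $x_0,\dots,x_k$ be distinct, and put*
$$B(x)=\frac{(\sigma^2)^{(p+1)}(x)}{(p+1)!}\int t^{p+1}K_*(t)dt.$$
*In restriction to the event $\{\min_j\ell_1(x_j)>0\}$, the variables*
$$\sqrt{nh}\,\big(\hat\sigma_n^2(x_j)-\sigma^2(x_j)-c_n\gamma^2(x_j)-h^{p+1}B(x_j)\big),\qquad0\le j\le k,$$
*converge jointly and stably. Given $\mathcal F$, the limits are independent centered normal variables with variances $2\sigma^4(x_j)\int K_*^2/\ell_1(x_j)$.*

**Corollary 2.** *If in addition γ is constant and $nh^{2p+3}\to0$, then, in restriction to the same event,*
$$\frac{\hat\sigma_n^2(x_1)-\hat\sigma_n^2(x_0)-\big(\sigma^2(x_1)-\sigma^2(x_0)\big)}{\big(2\sum_{j=0,1}\hat\sigma_n^4(x_j)\sum_iw_i(x_j)^2\big)^{1/2}}\Rightarrow\mathcal N(0,1).$$

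**Remark 3.3.** For $p=1$, the bias and variance in Theorem 2 are those stated in [20] for α < 1. By (4), the term $c_n\gamma^2$ may be dropped on $\Theta_\alpha$ when $\alpha<(2p+4)/(2p+3)$. Corollary 2 needs no condition on ν and no tuning that depends on ν.

**Minimax rates.** Let $I'\supset I$ be a bounded open interval. Let $\Omega_\lambda$ be the event that the occupation measure of $(X_t)_{t\le1}$ has a density between λ and $1/\lambda$ on $I'$. Take λ so small that, with some probability $p_0>0$, the local time of a Brownian motion started at $X_0$ lies in $(2\lambda,1/(2\lambda))$ on the closure of $I'$.

We call $y_n$ the minimax rate for a loss if two conditions hold. First, some estimator has loss $O_P(y_n)$ on $\Omega_\lambda$, uniformly. Second, for some $c>0$,
$$\liminf_n\inf_{T_n}\sup P(\Omega_\lambda,\ \text{loss}\ge cy_n)>0.$$

**Theorem 3.** *Let $0<\alpha\le2$ and $r_n=(\log n/n)^{s/(2s+1)}$. Over $\Theta_\alpha$:*

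*(a) the minimax rate for the loss $\inf_{c\in\mathbb R}\|T_n-\sigma^2-c\gamma^2\|_I$ is $r_n$, and $\hat\sigma_n^2$ attains it;*

*(b) the minimax rate for the loss $\|T_n-\sigma^2\|_I$ is $r_n\vee(n\log n)^{-(2-\alpha)/2}$.*

For $\alpha>(2s+2)/(2s+1)$, the scalar is therefore strictly harder to estimate than all the rest of the function.

The last theorem shows that the reduction to one scalar comes from the structure of equation (1). Smoothness of the jump kernel in the state is not enough.

**Theorem 4.** *Let $0<\alpha<2$. There is ε > 0 with the following property. Let $\theta(x)=\sum_l\theta_le^{\mathrm i\mu_lx}$ be a real finite sum with $\sum_l|\theta_l|\le1$. Then there are Markov jump diffusions $X^{n,\theta}$ with volatility function*
$$1+\varepsilon(n\log n)^{-(2-\alpha)/2}\theta(x)$$
*and jump kernels $N_{n,\theta}(x,z)dz$ such that:*

*(i) $N_{n,\theta}\ge\varepsilon|z|^{-1-\alpha}$ for $|z|\le1$, and $|\partial_x^lN_{n,\theta}|\le C_{l,\theta}|z|^{-1-\alpha}$ for all $l\ge0$;*

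*(ii) the total variation distance between the laws of the observations of $X^{n,\theta}$ and $X^{n,0}$ tends to zero.*

## 4. The proof of main results

Constants $C$ are uniform over the class under consideration, and $n$ is large. Put
$$\varsigma_n=\sqrt{\frac{\Lambda_n}{nh}},\qquad\tau_n=m(\sqrt\delta),\qquad a_n=\delta\int(1\wedge z^4/\delta^2)\,\nu(dz).$$
Both $\tau_n$ and $a_n$ are at most $\int(z^2\wedge\delta)\nu(dz)\le M$. Assumption 3 gives
$$\sqrt\delta\log^6n\le\varsigma_n\le\delta^{1/4},\qquad\log^3n/(nh)\le\sqrt\delta.\tag5$$
The weights reproduce polynomials of degree $p$. Hence, on $G_n$ and for $x\in D$,
$$|w_i(x)|\le\frac C{nh}1_{\{|\bar X_i-x|\le h\}},\qquad\sum_i|w_i(x)|\le C,\qquad\Big|\sum_iw_i(x)f(\bar X_i)-f(x)\Big|\le Ch^s\|f\|_{C^s}.\tag6$$

Let $\eta_i=\Delta_iL/\sqrt\delta$. The variables $\xi_i$ and $\eta_i$ are independent of each other and of $\mathcal F_{t_i}$. Put
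$$Z_i^\circ=\sigma(\bar X_i)\xi_i+\gamma(\bar X_i)\eta_i,\qquad\varphi(x,v)=Ee^{\mathrm iv(\sigma(x)\xi_0+\gamma(x)\eta_0)}.$$
Then $|\varphi(x,v)|=e^{-\Psi(x,v)}\ge e^{-M^3v^2}$. We begin with six lemmas.

**Lemma 4.1.** *For $t\in[t_i,t_{i+1}]$, we have $E_i(|X_t-\bar X_i|^2\wedge1)\le C\delta$. Also $E_i(|Z_i-Z_i^\circ|\wedge1)\le C\sqrt\delta$.*

*Proof.* Let $A_t=\int_0^tb_r\,dr+J_t$. Assumption 1 gives $E_i(|A_t-A_{t_i}|\wedge1)\le2M\delta$. The two martingale increments in (1) have conditional variance at most $C\delta$, which proves the first claim. Next,
$$\sqrt\delta(Z_i-Z_i^\circ)=\Delta_iA+\int_{t_i}^{t_{i+1}}(\sigma(X_t)-\sigma(\bar X_i))dW_t+\int_{t_i}^{t_{i+1}}(\gamma(X_{t-})-\gamma(\bar X_i))dL_t.$$
The coefficients are bounded and Lipschitz, so both integrals have conditional second moment at most $C\delta^2$. Finally, $(|\Delta_iA|/\sqrt\delta)\wedge1\le(|\Delta_iA|\wedge1)/\sqrt\delta$. ∎

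The next lemma replaces the regularity of local time that [17, 20] obtain from finite variation.

**Lemma 4.2.** *(a) Fix a model, a state $x$, a time $t$, and a Lipschitz function $f$ with compact support. Then, in probability,*
$$\frac1{nh}\sum_{i<nt}f\Big(\frac{\bar X_i-x}h\Big)\to\ell_t(x)\int f.$$

*(b) For each λ > 0 there is λ′ > 0 such that $\sup_\Theta P(\Omega_\lambda\setminus G_n(I,\lambda'))\to0$.*

*Proof.* We first show that, for Borel ψ ≥ 0,
$$E\int_0^1\psi(X_t)dt\le C\|\psi\|_1.\tag7$$
It suffices to treat continuous ψ with compact support. Put $F=\frac12e^{-|\cdot|}*\psi$. Then $F''=F-\psi\le F$, and $F$ and $|F'|$ are at most $\|\psi\|_1$. Consequently
$$F(X_t)-F(X_{t-})-F'(X_{t-})\gamma(X_{t-})\Delta L_t\le C\|\psi\|_1\big(|\Delta J_t|\wedge1+(\Delta L_t)^2\big).$$
Itô's formula gives $EF(X_1)-F(X_0)\le C\|\psi\|_1-\frac12E\int_0^1(\sigma^2\psi)(X_t)dt$, and (7) follows.

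In particular $X$ spends no time at $x$. The jump compensators are absolutely continuous in time, so no jump starts from $x$, and $\int1_{\{X_-=x\}}dX=0$.

For (a), we may assume $f\ge0$ and $\int f=1$. Put $F_h(y)=\int(y-x-hu)^+f(u)du$. Then $F_h(y)\to(y-x)^+$ and $0\le F_h'\le1$. Moreover $F_h'(y)\to1_{\{y>x\}}$ for $y\ne x$. We compare Itô's formula for $F_h$ with the Meyer–Tanaka formula for $(y-x)^+$ [18, Chapter IV]. The stochastic integrals converge by dominated convergence.

The jump terms are $R_h(X_-,\Delta X)$, where $R_h(y,w)=F_h(y+w)-F_h(y)-F_h'(y)w$. Each term converges, and
$$0\le R_h(X_-,\Delta X)\le R_h(X_-,\gamma(X_-)\Delta L)+|\Delta J|.$$
If $|z|\le1/(2M)$ and $0\le r\le1$, the map $y\mapsto y+r\gamma(y)z$ has derivative at least $1/2$ almost everywhere. Taylor's formula and $\int F_h''=1$ therefore give $\int R_h(y,\gamma(y)z)dy\le Cz^2$.

By (7), for small ϵ the terms with $|\Delta L|\vee|\Delta J|\le\epsilon$ have expected sum at most
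$$Cm(\epsilon)+E\sum|\Delta J|1_{\{|\Delta J|\le\epsilon\}}.$$
This bound does not depend on $h$ and tends to zero with ϵ. Only finitely many other terms remain, so the jump sums converge in probability. Hence $\int_0^tF_h''(X_r)\sigma^2(X_r)dr$ converges to the local time. By continuity of σ, $h^{-1}\int_0^tf((X_r-x)/h)dr\to\ell_t(x)$.

For every $x$ and every $\epsilon\in(0,1)$, the sum in (a) differs from this integral by at most
$$\frac{C\epsilon}h\int_0^11_{\{|X_r-x|\le Ch\}}dr+\frac Ch\int_0^11_{\{|X_r-\bar X_{\lfloor nr\rfloor}|>\epsilon h\}}dr+\frac{C\delta}h.$$
The first term has mean at most $C\epsilon$ by (7). The second does not depend on $x$, and has mean at most $C/(\epsilon^2nh^3)\to0$ by Lemma 4.1. This proves (a).

On $\Omega_\lambda$, the first term is at most $C\epsilon/\lambda$ for all $x\in I$. So sums and integrals are uniformly close there, for every Lipschitz $f$ with compact support. On the same event, the integral version of $S_n(x)$ dominates the positive definite matrix $\lambda S$. The bound on the counts follows by taking a Lipschitz majorant of $1_{[-1,1]}$. This proves (b). ∎

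**Lemma 4.3.** *Let $\zeta_i$ be $\mathcal F_{t_{i+1}}$-measurable, with $E_i\zeta_i=0$, $E_i\zeta_i^2\le A^2$ and $|\zeta_i|\le B(1+\xi_i^2)$. Then*
$$E\Big[1_{G_n}\Big\|\sum_iw_i\zeta_i\Big\|_D\Big]\le C(A\varsigma_n+B\sqrt\delta).$$

*Proof.* On $G_n$ the matrix $S_n(x)^{-1}$ is bounded. It is therefore enough to bound $(nh)^{-1}\sum_if((\bar X_i-x)/h)\zeta_i$ for $f(t)=t^lK(t)$, $l\le p$. These coefficients are predictable.

Replace $\zeta_i$ by $\zeta_i1_{\{|\xi_i|\le\log n\}}$ minus its conditional mean. The expected total absolute change is at most $B$, and the new variables are bounded by $4B\log^2n$. If $D=I$, replace $D$ by a $\delta^2$-net with $O(n^2)$ points. This changes the supremum of the unnormalized sum by at most $CB$.

At each remaining point $x$, keep only the first $\lfloor nh/\lambda\rfloor$ indices with $|\bar X_i-x|\le h$. This selection is predictable and has no effect on $G_n$. Lemma 2.2 bounds the expected maximum by $C(A\sqrt{nh\Lambda_n}+B\log^3n)$. Divide by $nh$ and use (5). ∎

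Put $\Xi(x)=\sum_iw_i(x)\sigma^2(\bar X_i)(\xi_i^2-1)$ and $\bar\Psi(x,v)=\sum_iw_i(x)\Psi(\bar X_i,v)$.

**Lemma 4.4.** *(a) For $v\ge0$ with $v^2\le(\log n)/(2M^3)$,*
$$E\big[1_{G_n}\|\hat\Psi(\cdot,v)-\bar\Psi(\cdot,v)\|_D\big]\le Ce^{Cv^2}\varsigma_n.$$

*(b) For $v\ge0$ in any fixed bounded set, the remainder $R=\hat\Psi-\bar\Psi-\frac12v^2\Xi$ satisfies*
$$E\big[1_{G_n}\|R(\cdot,v)\|_D\big]\le C(v^4+v^2\sqrt{\tau_n}+\sqrt{a_n})\,\varsigma_n+C\sqrt\delta\log^2n.$$

*Proof.* Let $n_y=\#\{i:\bar X_i=y\}$. By Lemma 4.1,
$$|E_ie^{\mathrm ivZ_i}-\varphi(\bar X_i,v)|\le C(1+v)\sqrt\delta.$$
The sum of $e^{\mathrm ivZ_i}-E_ie^{\mathrm ivZ_i}$ over the first $l$ visits to $y$ is a martingale in $l$ with increments bounded by 2. Visits that do not occur contribute zero. By Azuma's inequality, its squared modulus exceeds $tl$ with probability at most $4e^{-t/16}$. Take a union bound over $l\le n$ and the $O(\sqrt n)$ grid points within distance one of $I$. Since $n_y\delta\le1$, we obtain
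$$E\max_yn_y|\hat\varphi_y(v)-\varphi(y,v)|^2\le C\log n.\tag8$$

For complex numbers with $|z|\le1$ and $2\delta\le|z_0|\le1$,
$$\big|\log(|z|\vee\delta)-\log|z_0|-\operatorname{Re}(z/z_0-1)\big|\le C|z/z_0-1|^2\log n.$$
When $|z/z_0-1|\le1/2$ this is Taylor's formula. Otherwise it holds because both logarithms lie in $[-\log n,0]$.

Apply this with $z=\hat\varphi_y(v)$ and $z_0=\varphi(y,v)$. The weight $w_i(x)$ is the same for all indices with $\bar X_i=y$, and at most $Ch/\sqrt\delta$ grid points have nonzero weight. By (6) and (8),
$$\hat\Psi-\bar\Psi=\sum_iw_i\Big(1-\operatorname{Re}\frac{e^{\mathrm ivZ_i}}{\varphi(\bar X_i,v)}\Big)+R',\qquad E[1_{G_n}\|R'\|_D]\le Ce^{Cv^2}\sqrt\delta\log^2n.$$

Now replace $Z_i$ by $Z_i^\circ$. The change in each bracket is bounded by $Ce^{Cv^2}$. By Lemma 4.1, its first two conditional absolute moments are at most $Ce^{Cv^2}\sqrt\delta$. Apply (6) to the conditional means and Lemma 4.3 to the centered parts. By (5), the replacement preserves the bound on $R'$.

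We are left with the martingale differences
$$N_i=1-\operatorname{Re}\big(e^{\mathrm ivZ_i^\circ}/\varphi(\bar X_i,v)\big),\qquad|N_i|\le2e^{M^3v^2}.$$
Lemma 4.3 gives (a).

For (b), write $\eta_i=\eta'+\eta''+\text{constant}$. Here $\eta'$ is the compensated contribution of the jumps with $|z|\le\sqrt\delta$, and $\eta''$ is the uncompensated contribution of the others. Put $Y=\sigma\xi_i+\gamma\eta'$, with σ and γ evaluated at $\bar X_i$. The constant cancels, so
$$\frac{e^{\mathrm ivZ_i^\circ}}{\varphi(\bar X_i,v)}=\frac{e^{\mathrm ivY}}{E_ie^{\mathrm ivY}}\cdot\frac{e^{\mathrm iv\gamma\eta''}}{E_ie^{\mathrm iv\gamma\eta''}}.$$
The first factor is bounded. The number of jumps in $\eta''$ is Poisson with mean at most $a_n$, so the second factor is within $C\sqrt{a_n}$ of one in conditional $L^2$.

Every cumulant of $\eta'$ of order at least two is at most $\tau_n$ in absolute value, so $E_iY^8\le C$. By the Lévy–Khintchine formula, the first four derivatives of the characteristic exponent of $Y$ are bounded for bounded $v$. The real part of the first factor is even in $v$, and Taylor's formula gives
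$$1-\operatorname{Re}\frac{e^{\mathrm ivY}}{E_ie^{\mathrm ivY}}=\frac{v^2}2(Y^2-E_iY^2)+O\big(v^4(1+Y^4)\big).$$
Furthermore,
$$Y^2-E_iY^2-\sigma^2(\xi_i^2-1)=2\sigma\gamma\xi_i\eta'+\gamma^2(\eta'^2-\tau_n)$$
has conditional $L^2$ norm at most $C\sqrt{\tau_n}$. Thus Lemma 4.3 applies to $N_i-\frac12v^2\sigma^2(\xi_i^2-1)$, with $A=C(v^4+v^2\sqrt{\tau_n}+\sqrt{a_n})$ and $B=C$. ∎

The following lemma is the reason why matching works for every ν.

**Lemma 4.5.** *(a) For all $y,y'>0$,*
$$|k_n(y)-k_n(y')|\le\frac{|j_n(y)-j_n(y')|}{(y\wedge y')^2}.$$

*(b) For $v>0$ in a bounded set, $\|\gamma^2k_n(v\gamma)\|_{C^s}\le C(\tau_n+a_n/v^2)$ and $\|j_n(v\gamma)\|_{C^s}\le Ca_n$.*

*(c) Suppose Assumption 4 holds, $y\wedge y'\ge\sqrt\delta/t_*$ and $M^{-4}\le y/y'\le M^4$. Then*
$$k_n(y')\,|\log(y/y')|\le C|k_n(y)-k_n(y')|.$$

*Proof.* Every derivative of ρ is $O(|t|^{-2d})$ at infinity. Hence, for $0\le l\le p+1$,
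$$|t^l\chi^{(l)}(t)|\le C(1\wedge t^{-2}),\qquad|t^lq^{(l)}(t)|\le C(t^4\wedge1).$$
We may therefore differentiate under the integrals. This gives $|y^lk_n^{(l)}(y)|\le C(\tau_n+a_n/y^2)$ and, for bounded $y$, $|y^lj_n^{(l)}(y)|\le Ca_n$. Part (b) follows by the chain rule.

By construction $q'(t)=-t^2\chi'(t)$, so
$$j_n'(y)=-y^2k_n'(y)\ge0.$$
Integrating between $y$ and $y'$ gives (a).

For (c), put $t=\sqrt\delta/y$. Then
$$-yk_n'(y)=\int z^2(z/t)^2\rho(z/t)\,\nu(dz).$$
For $|r|>\vartheta$ we have $\chi(r)\le Cr^2\rho(r)$. So the part of $k_n(y)$ coming from $|z|>\vartheta t$ is at most $-Cyk_n'(y)$. The remaining part is at most
$$m(\vartheta t)\le m(t)-m(\vartheta t)\le-Cyk_n'(y).$$
Thus $k_n(r)\le-Crk_n'(r)$ for all $r$ between $y$ and $y'$. Since $\chi(t)\asymp(1+t^2)^{1-d}$, we also have $k_n(y')\le Ck_n(r)$ there. Integrate with respect to $dr/r$. ∎

The last lemma serves the lower bounds. For constant θ it is a version of the construction in [13].

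Let $F$ be smooth, even and compactly supported, with $F(v)=v^2/2$ on $[-1,1]$. By Fourier inversion, $F(v)=\int(1-\cos vz)f(z)dz$ for an even Schwartz function $f$. For $0<\alpha\le2$, put
$$U=\sqrt{20n\log n},\qquad\beta_n=\varepsilon(n\log n)^{-(2-\alpha)/2},\qquad f_n(z)=\beta_nU^3f(Uz).$$
Then
$$|f_n(z)|\le C\varepsilon|z|^{-1-\alpha},\qquad\int(|z|^\alpha+z^2)|f_n(z)|dz\le C\varepsilon.\tag9$$

Let θ be as in Theorem 4, and let $\nu_*$ be a fixed symmetric Lévy measure on $[-1,1]$. Let $X^{n,\theta}$ have no drift, volatility function $1+\beta_n\theta(x)$, and jump kernel
$$\nu_*(dz)+\big(|f_n(z)|-\theta(x)f_n(z)\big)dz.$$
The state-dependent part of this kernel is nonnegative and has bounded mass, so the process is obtained by thinning and interlacing.

**Lemma 4.6.** *If ε is small, independently of θ, the total variation distance between the laws of the observations of $X^{n,\theta}$ and $X^{n,0}$ tends to zero.*

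*Proof.* The generator maps $e^{\mathrm ivx}$ to $-(\psi(v)+\theta(x)Q(v))e^{\mathrm ivx}$. Here $\psi(v)\ge v^2/2$ is the exponent of $X^{n,0}$, and
$$Q(v)=\beta_n\big(v^2/2-U^2F(v/U)\big).$$
The function $Q$ vanishes on $[-U,U]$, and $|Q(v)|\le v^2/16$ for small ε. The characteristic function $\phi_t(v)$ of the process started at $x$ satisfies
$$\phi_t(v)=e^{\mathrm ivx-t\psi(v)}-Q(v)\int_0^te^{-(t-r)\psi(v)}\sum_l\theta_l\,\phi_r(v+\mu_l)\,dr.\tag{10}$$
In particular, $\phi_t(v)$ does not depend on θ when $|v|\le U$.

To control higher frequencies, put
$$A_N=\sup_{t\le\delta,\ v\in\mathbb R}|\phi_t(v)|\,e^{tU(|v|\wedge N)/4}<\infty.$$
The first term in (10) contributes at most $e^{\delta U^2/32}$ to this supremum. Since $\delta U\to0$, we have $e^{\delta U|\mu_l|/4}\le2$ for every $l$. For $|v|>U$, the second term therefore contributes at most
$$\frac{v^2}{16}\cdot2A_N\int_0^\infty e^{-rv^2/4}dr=\frac{A_N}2.$$
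Thus $A_N\le2e^{\delta U^2/32}$. Letting $N\to\infty$ gives $|\phi_\delta(v)|\le2e^{-\delta U|v|/5}$ for $|v|\ge U$.

By Fourier inversion, the transition densities for θ and for $0$ differ everywhere by at most $C(\delta U)^{-1}e^{-\delta U^2/5}\le Cn^{-7/2}$. By Chebyshev's inequality, both put mass at most $Cn^{-3}$ outside $[x-n,x+n]$. Their $L^1$ distance is therefore $O(n^{-5/2})$, uniformly in $x$. Summing over the $n$ steps proves the lemma. ∎

### 4.1. The proof of Theorem 1

We have $\tilde\sigma_n^2=\sum_iw_i\sigma^2(\bar X_i)+\Xi$. The second assertion of (a) follows from (6) and Lemma 4.3. All statements below hold on $G_n$, uniformly.

**First step: the base frequency.** By Lemma 4.4(a), Lemma 4.5(b) and (6),
$$\hat H(x_0,1)-H(x_0,1)=O_P(\varepsilon_n)=o_P(\log^{-8}n).$$
Also $H(x_0,1)\asymp a_n$. Define the deterministic sequence $u_n=(1\wedge(a_n\vee\log^{-8}n))^{1/8}$. Outside an event of vanishing probability, $\hat u\asymp u_n$. On that event's complement the search interval lies in $\mathcal V=[u_n/C_1,C_1u_n]$, for a constant $C_1$. Note that
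$$u_n\ge1/\log n,\qquad a_n\le Mu_n^8,\qquad u_n^2+\sqrt{\tau_n}\le C\omega_n.\tag{11}$$

**Second step: errors at all frequencies in $\mathcal V$.** Since $\int r^2\kappa_1=2$ and $\int r^2\kappa_2=0$,
$$\hat V(x,v)-\sum_iw_i(x)V(\bar X_i,v)-\Xi(x)=v^{-2}\int_0^dR(x,rv)\kappa_1(r)dr,$$
$$\hat H(x,v)-\sum_iw_i(x)H(\bar X_i,v)=\int_0^dR(x,rv)\kappa_2(r)dr.$$
The leading noise Ξ is absent from the second identity. For all $x\in D$ and $v\in\mathcal V$, both integrals are bounded by the single variable
$$Cu_n^{-1}\int_0^{dC_1u_n}\|R(\cdot,v')\|_D\,dv'.$$
By Lemma 4.4(b), (5) and (11), its expectation on $G_n$ is at most $Cu_n^2\omega_n\varsigma_n$.

By (6) and Lemma 4.5(b), the smoothing bias of the jump part of $V$ is at most $C\omega_nh^s$. That of $H$ is at most $Cu_n^2\omega_nh^s$. Therefore
$$\sup_{v\in\mathcal V}\|\hat V(\cdot,v)-\tilde\sigma_n^2-\gamma^2k_n(v\gamma)\|_D=O_P(\omega_n\varepsilon_n),\tag{12}$$
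$$e_H:=\sup_{v\in\mathcal V}\|\hat H(\cdot,v)-H(\cdot,v)\|_D=O_P(u_n^2\omega_n\varepsilon_n).$$

**Third step: matching.** Put $y_0=\hat u\gamma(x_0)$ and $y(x)=\hat v(x)\gamma(x)$. The frequency $y_0/\gamma(x)$ lies in the search interval. By (3), it makes $H(x,\cdot)$ exactly equal to $H(x_0,\hat u)$. The minimum that defines $\hat v(x)$ is thus at most $2e_H$, and
$$|j_n(y(x))-j_n(y_0)|\le4e_H.$$
Both $y(x)$ and $y_0$ are of order $u_n$. Lemma 4.5(a) gives
$$\sup_{x\in D}|k_n(y(x))-c_n|=O_P(\omega_n\varepsilon_n).\tag{13}$$
Taking $v=\hat v(x)$ in (12) proves (a).

For (b), observe that $\gamma^2(x_0)\hat g_n(x)=\gamma^2(x)(y_0/y(x))^2$ and $M^{-4}\le y(x)/y_0\le M^4$. Lemma 4.5(c) applies because $\hat u\ge1/\log n$. Hence
$$|c_n^*\hat g_n(x)-c_n\gamma^2(x)|\le Cc_n|\log(y(x)/y_0)|\le C|k_n(y(x))-c_n|.$$
Together with (13) and (a), this proves (b). ∎

For Corollary 1, write $\hat\sigma_n^2=\sigma^2+c_n^*\hat g_n+e$, where $\|e\|_D=O_P(\varepsilon_n)$. Then
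$$\check\sigma_n^2-\sigma^2=e-\big(e(x_0)+\sigma^2(x_0)-T_n\big)\,\hat g_n/\hat g_n(x_0).$$
The corollary follows because $M^{-4}\le\hat g_n\le M^4$.

### 4.2. The proof of Theorem 2

Take $D=\{x_0,\dots,x_k\}$. By Lemma 4.2(a), $S_n(x_j)\to\ell_1(x_j)S$ in probability, and
$$\lim_{\lambda\to0}\limsup_nP\big(\{\min_j\ell_1(x_j)>0\}\setminus G_n(D,\lambda)\big)=0.$$
Here $\varepsilon_n=O((nh)^{-1/2})$ and $\omega_n\to0$. By Theorem 1(a), we may replace $\hat\sigma_n^2-c_n\gamma^2$ by $\tilde\sigma_n^2$.

On the event considered, Taylor's formula and Lemma 4.2(a) give
$$\sum_iw_i(x_j)\sigma^2(\bar X_i)=\sigma^2(x_j)+h^{p+1}(B(x_j)+o_P(1)).$$
The noise is $\sqrt{nh}\,\Xi(x_j)=e_1^\top S_n(x_j)^{-1}\sum_i\zeta_{n,i}^j$, where
$$\zeta_{n,i}^j=(nh)^{-1/2}(\mathbf uK)\Big(\frac{\bar X_i-x_j}h\Big)\sigma^2(\bar X_i)(\xi_i^2-1).$$

We check the conditions of Lemma 2.1. These vectors are conditionally centered, and their conditional fourth moments sum to $O(1/(nh^2))$. By Lemma 4.2(a), their conditional covariances up to time $t$ converge to $2\sigma^4(x_j)\ell_t(x_j)\int\mathbf u\mathbf u^\top K^2$. Covariances between different $j$ vanish once the windows are disjoint.

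The variable $\xi_i^2-1$ is conditionally uncorrelated with $\Delta_iW$ by symmetry. It is a stochastic integral with respect to $W$, so it is also conditionally uncorrelated with increments of bounded martingales orthogonal to $W$.

Lemma 2.1 now applies. Stable convergence allows us to multiply by the non-predictable factor $S_n(x_j)^{-1}$, which proves the theorem. ∎

Corollary 2 follows because $c_n\gamma^2$ cancels in the difference, while $\hat\sigma_n^2(x_j)\to\sigma^2(x_j)$ and $nh\sum_iw_i(x_j)^2\to\int K_*^2/\ell_1(x_j)$ in probability.

### 4.3. The proof of Theorem 3

Take $D=I$ and $h=(\log n/n)^{1/(2s+1)}$. Assumption 3 holds, and $h^s=\varsigma_n=r_n$.

**First step: upper bounds.** The bound in (a) follows from Theorem 1(a) and Lemma 4.2(b).

For (b), use the estimator $2\hat\Psi(x,v)/v^2$ with $v\ge1$. On $\Theta_\alpha$, the jump term in (2) is at most $C\delta^{1-\alpha/2}v^\alpha$. By (6) and Lemma 4.4(a), the error on $G_n$ is at most
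$$C(nv^2)^{-(2-\alpha)/2}+O_P(e^{Cv^2}r_n).$$
If $(2-\alpha)/2\ge s/(2s+1)$, take $v=1$. Otherwise take $v^2=\kappa\log n$, with κ > 0 so small that the second term is negligible relative to the first.

**Second step: the lower bound $r_n$.** It suffices to treat the smaller loss, that of (a). Take ν = 0, $J=0$ and γ = 1.

Fix a nonzero smooth function ψ supported in $(-1,1)$. Choose $N\asymp1/h$ disjoint intervals $(y_j-h,y_j+h)\subset I$ that do not contain $X_0$. Put
$$g_j(y)=\varepsilon h^{s+1}\psi((y-y_j)/h),\qquad\Phi_j(y)=y+g_j(y).$$
Let $Y$ be a Brownian motion started at $X_0$. Let $P_j$ be the law of the observations of $X=\Phi_j(Y)$, and $P_0$ that of the observations of $Y$.

The coefficients of $X$ are $\sigma_j=\Phi_j'\circ\Phi_j^{-1}$ and $\frac12\Phi_j''\circ\Phi_j^{-1}$. For small ε they satisfy Assumption 1, and $|g_j'|\le1/2$. The event $\Omega_\lambda$ then has probability at least $p_0$ in each model.

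The transition densities are explicit, and give
$$\mathrm{KL}(P_j\|P_0)=\sum_iE\Big[-\log(1+g_j'(Y_{t_{i+1}}))+\frac{\Delta_iY\,\Delta_ig_j(Y)}\delta+\frac{(\Delta_ig_j(Y))^2}{2\delta}\Big].$$
By Gaussian integration by parts, the middle term has mean $Eg_j'(Y_{t_{i+1}})$. We have $t-\log(1+t)\le t^2$ for $|t|\le1/2$, and $\int(g_j(y+w)-g_j(y))^2dy\le w^2\|g_j'\|_2^2$. For $i\ge1$, the density of $Y_{t_i}$ is at most $t_i^{-1/2}$. Hence
$$\mathrm{KL}(P_j\|P_0)\le C\big(n\|g_j'\|_2^2+\|g_j'\|_\infty^2\big)\le C\varepsilon^2\log n.$$

For $j\ne j'$, the oscillation of $\sigma_j^2-\sigma_{j'}^2$ on $I$ is at least $c_0\varepsilon r_n$, for some $c_0>0$. So for any estimator $T_n$, the events
$$A_j=\{\inf_c\|T_n-\sigma_j^2-c\|_I<c_0\varepsilon r_n/4\}$$
are disjoint. Since $\log N\asymp\log n$, Lemma 2.3 with small ε gives some $j$ with $P_j(A_j)\le p_0/2$. In that model, $\Omega_\lambda\setminus A_j$ has probability at least $p_0/2$.

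**Third step: the lower bound for the scalar.** Use the processes $X^{n,\theta}$ with $\nu_*=0$ and constant $\theta\in[0,1]$. They are Lévy processes. Assign their jumps larger than one to $J$. By (9), they belong to $\Theta_\alpha$ with γ = 1 when ε is small.

We check that $\Omega_\lambda$ keeps positive probability. The increments are independent, and over a time $t$ their characteristic functions are bounded by $e^{-tv^2/2}$. Apply the Fourier formula for moments of the occupation density ℓ [8, Section 25], with the bound $|e^{\mathrm ivx}-e^{\mathrm ivy}|\le2|v|^{1/3}|x-y|^{1/3}$. Writing $r_0=0$, we get
$$E|\ell(x)-\ell(y)|^4\le C|x-y|^{4/3}\int_{0<r_1<\dots<r_4<1}\ \prod_{l=1}^4\int_{\mathbb R}(1+|v|^{2/3})e^{-(r_l-r_{l-1})v^2/2}dv\;dr\le C|x-y|^{4/3}.$$
In the same way, $E\ell(x)^4\le C$. By Kolmogorov's criterion these occupation densities are tight in $C(\overline{I'})$, jointly in $n$, θ and ε.

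By (9), as ε → 0 the paths converge uniformly in probability to Brownian motion, uniformly in $n$ and θ. Their occupation densities therefore converge in law to Brownian local time. So we can fix ε such that $P(\Omega_\lambda)\ge p_0/2$ for all large $n$ and all θ.

Fix an integer $N\ge4/p_0$, and consider $\theta=j/N$ for $1\le j\le N$. The events
$$A_j=\{\|T_n-1-\beta_nj/N\|_I<\beta_n/(2N)\}$$
are disjoint, so one of them has probability at most $1/N$ under θ = 0. By Lemma 4.6, its probability under $\theta=j/N$ is at most $p_0/4+o(1)$. In that model, with probability at least $p_0/4-o(1)$, the event $\Omega_\lambda$ occurs and the loss is at least $\beta_n/(2N)$. This completes (b). ∎

### 4.4. The proof of Theorem 4

Take $\nu_*(dz)=\varepsilon|z|^{-1-\alpha}1_{\{|z|\le1\}}dz$ in the construction of $X^{n,\theta}$. Property (i) follows from (9) and $|\theta|\le1$. Property (ii) is Lemma 4.6. ∎
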